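# A short proof that NARX networks simulate fully connected recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann, Horne and Giles proved that a NARX network, whose only feedback is a delay line on its scalar output, can simulate a fully connected recurrent network of $N$ nodes with slowdown $N+1$. Their theorem holds for every bounded, nonconstant activation function that saturates on one side. Their proof generates a sequencing signal with a dedicated node and tracks every tap and hidden node through a cycle. We give a shorter proof that needs neither this node nor the tracking. Successive states are separated by the value that the network outputs when all its hidden nodes are off, and this separator recurs by itself. The network is a single formula, verified by substituting the desired output into it. The activation function, the slowdown and the number of taps are those of the original construction, and a short remark recovers its number of nodes.

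## 1 Introduction

Recurrent networks have been compared with automata since McCulloch and Pitts [5]. With threshold nodes they realize all finite state machines [6]. With saturated linear nodes and rational weights they simulate all Turing machines, as Siegelmann and Sontag showed [9]. In these results every node may feed back to every other.

The NARX networks used in system identification and control [1, 7] feed back only their output:

$$\tilde y(k)=\Psi\big(\tilde u(k-n_u),\dots,\tilde u(k),\ \tilde y(k-n_y),\dots,\tilde y(k-1)\big), \tag{1}$$

where $\Psi$ is a Multilayer Perceptron. Siegelmann, Horne and Giles [8] (see also [2]) proved that this restriction costs only a linear slowdown. We know of no other proof of their theorem. Nearby results concern different models. Sum, Kan and Young [11] allow a vector output. Stelzer and Yanchuk [10] fold a recurrent network into a scalar delay equation whose weights are modulated externally. Joshi et al. [3] and Magen, Joshi and Vardi [4] simulate feedforward circuits by one autoregressive neuron, the latter in quadratically many steps.

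In this paper we simplify the proof in [8]. We keep two of its ideas: the state is written serially with an out-of-range separator, and a large weight switches a node off by driving it into saturation. We make two changes.

First, the separator is the output bias, so no node has to generate it. Each separator releases the next $N$ outputs. After that every node is off, and the output falls back to the bias, which is the next separator. This resembles the idle state between characters on a serial line.

Second, we write down the entire desired output and check that it solves the recursion (1). This replaces the two invariants of [8]: a three-case schedule for the hidden nodes and a five-case table for the taps (equations (6) and (7) there), each used to maintain the other. We also treat an arbitrary saturation value, whereas the proof in [8] is written for the value zero.

The same method gives two related results. It proves the hard-limiter theorem of [8] with fewer steps and taps, and it gives a smaller slowdown when the weight matrix has low rank.

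## 2 Recurrent Neural Network Models

We follow the notation of [8], in which a tilde marks the signals of the NARX network.

A *fully connected network* with $N$ nodes and activation function $\sigma$ has a state $x(t)\in\mathbb R^N$, updated for $t\ge0$ by

$$x_i(t+1)=\sigma\big(h_i(x(t),u(t))\big),\qquad h_i(x,u)=\sum_{j=1}^N a_{i,j}x_j+b_iu+c_i . \tag{2}$$

Its output is $y(t)=x_1(t+1)$.

A *NARX network with one hidden layer and a linear output node* is the recursion (1) with $\Psi=\theta+\sum_j w_j\,\sigma(\ell_j)$, where the sum is finite and each $\ell_j$ is an affine function of the arguments. We always take $n_u=0$. The network starts at $k=1$ with $\tilde y(1-n_y),\dots,\tilde y(0)$ in its taps. By induction on $k$, any sequence that has these initial values and satisfies (1) for all $k\ge1$ is the output of the network.

**Definition 1** ([8]) A function $\sigma:\mathbb R\to\mathbb R$ is *bounded, one-side saturated (BOSS)* if

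i. its values lie in a bounded interval $[L,U]$;

ii. it equals a constant $S$ on some half-line $(-\infty,s]$;

iii. it is not constant. □

Saturation on the right reduces to this case on replacing $\sigma(x)$ by $\sigma(-x)$ and negating the argument of every node.

As in [8, footnote 4], the inputs lie in a fixed bounded set $I$. We use only that $h_i$ is affine, so they may be scalars or vectors. Initial states lie in $[L,U]^N$, and the interval can be widened to accommodate any bounded set of them. We say that the input is *held for $p$ steps* if $\tilde u(pt+j)=u(t)$ for $t\ge0$ and $1\le j\le p$.

## 3 Main result

We now prove Theorem 1 of [8], with the simulation spelled out in the statement. Turing universality follows as a corollary.

**Theorem 1** Let $\mathcal F$ be a fully connected network with $N$ nodes and a BOSS activation function $\sigma$, and let $\mu=L-1$. There is a NARX network with one hidden layer of $\sigma$-nodes, a linear output node, $n_u=0$ and $n_y=2N$ that simulates $\mathcal F$ with slowdown $N+1$. Specifically, when its initial taps encode $x(0)$ and the input is held for $N+1$ steps, its output is

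$$x_1(1),\dots,x_N(1),\ \mu,\ \ x_1(2),\dots,x_N(2),\ \mu,\ \dots$$

□

**Proof:** The function $\varphi=\sigma-S$ vanishes on $(-\infty,s]$, and $\varphi(\alpha)\ne0$ for some $\alpha$. Put $w=(S-\mu)/\varphi(\alpha)$. Choose $\beta\ge0$ so that $\alpha$ and all values of $h_1,\dots,h_N$ on the bounded set $[\mu,U]^N\times I$ are at most $s+\beta$. For $\xi\in\mathbb R^N$ and $r\in\mathbb R$, let

$$g_i(\xi,r;u)=\varphi\big(h_i(\xi,u)-\beta(r-\mu)\big)+w\,\varphi\big(\alpha-\beta(r-\mu)\big).$$

For $\xi\in[\mu,U]^N$ and $u\in I$ we have

$$g_i(\xi,r;u)=\begin{cases}\sigma(h_i(\xi,u))-\mu & r=\mu,\\[2pt] 0 & r\ge L,\end{cases} \tag{3}$$

since in the second case $r-\mu\ge1$ and both arguments of $\varphi$ are at most $s$. The NARX network is

$$\tilde y(k)=\mu+\sum_{i=1}^N g_i\big(\tilde y(k-i-N),\dots,\tilde y(k-i);\ \tilde u(k)\big). \tag{4}$$

It has one hidden layer of $\sigma$-nodes, and its delays range from $1$ to $2N$.

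Let $p=N+1$, set $x(t)=x(0)$ for $t<0$, and define the desired output on all integers by

$$v(pt)=\mu,\qquad v(pt+j)=x_j(t+1)\quad(1\le j\le N).$$

Load the taps with $v(1-2N),\dots,v(0)$, which depend only on $x(0)$. It remains to substitute $v$ into the right side of (4) at $k=pt+j$, where $t\ge0$ and $1\le j\le p$.

All values of $v$ lie in $[\mu,U]$. For $i\ne j$, the index $k-i$ is not a multiple of $p$, so $v(k-i)\ge L$ and the $i$th term vanishes by (3). If $j=p$, every term vanishes and we are left with $\mu=v(k)$. If $j\le N$, we are left with

$$\mu+g_j\big(x(t),\mu;u(t)\big)=x_j(t+1)=v(k).$$

Q.E.D.

**Remark** The network (4) has $2N$ hidden nodes, and the count $N+1$ obtained in [8] follows from it. Write $e_i=\varphi(\alpha-\beta(v(k-i)-\mu))$. Exactly one of $v(k-1),\dots,v(k-N-1)$ equals $\mu$, and the others are at least $L$. Hence

$$e_1+\dots+e_N=\varphi(\alpha)-e_{N+1}.$$

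So $v$ still solves (4) when the $N$ nodes on the left are replaced by the single node on the right. The result is essentially the network of [8], and $e_{N+1}$ is its sequencing node. □

For universality we use the theorem of Siegelmann and Sontag [9]. It states that every partial recursive function on binary strings is computed by a network (2) with rational weights, zero initial state and the saturated linear activation $\sigma(x)=\min(1,\max(0,x))$. The argument arrives on a binary data line accompanied by a binary validation line, and the value is read in the same format from two designated nodes.

For this $\sigma$ we may take $\mu=-1$, $\alpha=w=1$ and $\beta$ an integer. Then (4) has rational weights, and the two designated nodes appear at fixed positions in each period of its output. Conversely, a Turing machine can run such a network in exact rational arithmetic. This recovers the corollary in [8].

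**Corollary 1** With rational weights, NARX networks having one hidden layer of saturated linear nodes and a linear output node have the computational power of Turing machines. □

## 4 Related Results

We apply the same method to two other models. Neither result is needed for Theorem 1.

### 4.1 Hard-limiters

Let $\sigma(x)=1$ for $x>0$ and $\sigma(x)=0$ otherwise, and suppose that the output node also applies $\sigma$. No out-of-range value is available, so the separator must be a pattern. Theorem 2 of [8] uses two consecutive ones, with slowdown $2N+3$ and $4N+1$ taps. We use a one followed by $N$ steps of rest.

**Theorem 2** A fully connected network with $N$ hard-limiting nodes and a binary initial state can be simulated with slowdown $2N+1$ by a NARX network with $N+1$ hard-limiting hidden nodes, a hard-limiting output node, $n_u=0$ and $n_y=3N+1$. □

**Proof:** Let $p=2N+1$, hold the input for $p$ steps, and set $x(t)=x(0)$ for $t<0$. Define $v$ on all integers by

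$$\big(v(pt+1),\dots,v(pt+p)\big)=\big(x(t+1),\ 1,\ \underbrace{0,\dots,0}_{N}\big),$$

and put

$$X(m)=\big(v(m-2N),\dots,v(m-N-1)\big),\qquad r(m)=1-v(m-N)+\sum_{l=0}^{N-1}v(m-l).$$

Then $X(pt)=x(t)$. The nonnegative integer $r(m)$ is zero exactly when $v(m-N)$ is a one followed by $N$ zeros. A one among the state values is followed within $N$ steps by the separating one. Hence $r(m)=0$ exactly when $p$ divides $m$.

Let $h_{N+1}=1$, and let $\beta$ be an upper bound for $h_1,\dots,h_{N+1}$ on $\{0,1\}^N\times I$. We claim that for $k\ge1$,

$$v(k)=\sigma\left(\sum_{i=1}^{N+1}\sigma\Big(h_i\big(X(k-i),\tilde u(k)\big)-\beta\,r(k-i)\Big)\right). \tag{5}$$

At $k=pt+j$ with $1\le j\le p$, all terms with $i\ne j$ vanish. The sum is therefore $x_j(t+1)$ for $j\le N$, one for $j=N+1$, and zero otherwise. The outer $\sigma$ fixes $0$ and $1$, which proves the claim. Equation (5) is the required network, with initial taps $v(-3N),\dots,v(0)$.

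Q.E.D.

### 4.2 Networks with few state variables

In (4) there is one time step for each state variable, however many nodes are needed to update that variable.

**Theorem 3** Let $x_i(t+1)=f_i(x(t),u(t))$ for $i=1,\dots,d$, with initial states in a bounded set. Suppose each $f_i$ is a perceptron with a linear output and one hidden layer, of any width, with the BOSS activation $\sigma$. Then the conclusion of Theorem 1 holds for this system with $d$ in place of $N$ and a suitable constant $\mu$. □

**Proof:** The $f_i$ are bounded. Widen $[L,U]$ to contain their values and the coordinates of the initial states, and let $\mu=L-1$. Since $\sigma=\varphi+S$ and every constant is a multiple of $\varphi(\alpha)$, we can write $f_i-\mu$ as a finite sum $\sum_l w_{i,l}\,\varphi(\ell_{i,l})$ with each $\ell_{i,l}$ affine. Choose $\beta\ge0$ so that every $\ell_{i,l}$ is at most $s+\beta$ on $[\mu,U]^d\times I$, and set

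$$g_i(\xi,r;u)=\sum_l w_{i,l}\,\varphi\big(\ell_{i,l}(\xi,u)-\beta(r-\mu)\big).$$

Then (3) holds with $f_i$ in place of $\sigma(h_i)$. The verification of (4) used no other property of $g_i$.

Q.E.D.

If the matrix $(a_{i,j})$ in (2) has rank $\rho$, factor it as $PQ$, where $Q$ has $\rho$ rows. Each node depends on the state only through $Qx$, so the $\rho+1$ variables $(x_1,Qx)$ form a system of the kind in Theorem 3.

**Corollary 2** The output of a fully connected BOSS network whose weight matrix has rank $\rho$ can be produced by a NARX network with slowdown $\rho+2$, whatever the number of nodes. □

## 5 Conclusion

The simulation theorem of Siegelmann, Horne and Giles follows from the switch (3) and one substitution into (4). The underlying principle of serial output and switching by saturation is theirs. The simplification is that the separator needs no node of its own and the taps need no invariant.

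Two questions remain outside this argument. Can the slowdown be reduced from $N+1$ to $N$ for every BOSS function? And is there an exact simulation for the logistic sigmoid, which never saturates and so does not provide the switch (3)?
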